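# A Sharp Threshold for Robust Fitted Q-Iteration: Contraction below γ(1+ρ) = 1 and PPAD-Completeness above It

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Fitted Q-Iteration (RFQI) fits two functions in each round: a dual function, which encodes the worst-case model, and a value function. Existing guarantees account for an imperfect dual class through an additive error. We ask whether the iteration then converges, and whether its fixed point can be computed at all. For state aggregation, with discount factor $\gamma$ and total variation radius $\rho$, we give exact answers. RFQI converges on every instance if and only if $\gamma(1+\rho)<1$. An approximate fixed point can be found in polynomial time when $\gamma(1+\rho)\le1$. When $\gamma(1+\rho)>1$, finding one to constant accuracy is PPAD-complete, even with one action, on-policy data and tabular values. With linear features shared by the two classes, the problem is PPAD-complete for every $\gamma$ and $\rho$. On all the hard instances, ordinary fitted Q-iteration is a contraction. Finally, we show that fitting the dual with the weights of the value regression restores contraction in both settings.

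## 1 Introduction

Robust reinforcement learning (RL) seeks a policy that does well under every model near the one that produced the data. Panaganti, Xu, Kalathil and Ghavamzadeh (2022) made this possible in large state spaces with the RFQI algorithm. They replace the worst-case computation at each state-action pair by a single empirical risk minimization over a class $\mathcal G$ of dual functions. The resulting targets are then regressed onto a value class $\mathcal F$.

Their theorem bounds the suboptimality of the output in terms of the approximation error of $\mathcal G$. It does not address whether the iterates converge. This matters because the dual class can be much smaller than the value class. In their implementation, the dual network has two hidden layers of width 64, while the value networks have widths 400 and 300. We study the following question: *can the dual class alone destabilize RFQI, and if so, can some other algorithm reach its fixed point?*

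**Stability of fitted iteration:** Ordinary fitted Q-iteration (FQI) can diverge (Tsitsiklis and Van Roy, 1996), as can temporal-difference learning (Baird, 1995). Two classical conditions each prevent this. One is an averaging approximator such as state aggregation (Gordon, 1995). The other is on-policy evaluation with linear features (Tsitsiklis and Van Roy, 1997).

**Robust RL with function approximation:** Convergence proofs commonly require the uncertainty set to be small relative to the horizon (Tamar et al., 2014; Roy et al., 2017; Zhou et al., 2023). Mandal et al. (2025) avoid the need for a contracting projected operator and bound the distance to the true robust value. Analyses that use a dual class assume that it fits the duals of all candidate value functions, up to an error that enters the bound (Panaganti et al., 2022, 2024; Bennett et al., 2024; Ghosh et al., 2025).

**Complexity of robust MDPs:** Without function approximation, polyhedral rectangular robust MDPs are solvable in polynomial time at any fixed discount factor (Suilen and Pérez, 2026). For $L_1$ sets the time is strongly polynomial (Asadi et al., 2026).

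The closest results are the sufficient conditions of Tamar et al. and Roy et al., which concern operators with no fitted dual. We know of no earlier exact threshold or hardness result for the coupled value and dual equations.

**Restricted Dual Classes: Challenges and Our Contributions:** The dual step is a quantile regression, so it is nonsmooth. It also destroys the monotonicity of the Bellman update, because raising a shared dual variable lowers the targets of some of the states that share it. Our results are as follows.

(i) For aggregation, Lipschitz and monotone classes, the RFQI update is $\gamma(1+\rho)$-Lipschitz (Theorem 1).

(ii) When $\gamma(1+\rho)>1$, three states that share a dual variable form an inverting amplifier. Networks of these amplifiers make the fixed-point problem PPAD-complete. With shared linear features, this happens for all $\gamma$ and $\rho$ (Theorem 2).

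(iii) Two shared dual variables already make RFQI oscillate whenever $\gamma(1+\rho)\ge1$ (Theorem 3).

(iv) A localized dual step gives a contraction at every discount factor (Theorem 4).

**Notations:** We write $x=(s,a)$, $(y)_+=\max\{y,0\}$ and $\|f\|_{p,\mu}=(\mathbb E_\mu|f|^p)^{1/p}$. Inequalities between functions are pointwise. Throughout, $\gamma,\rho\in(0,1)$, $H=1/(1-\gamma)$ and $\beta=\gamma(1-\rho)$.

## 2 Preliminaries

**Robust Markov Decision Process:** We use the model of Panaganti et al. (2022). The state and action spaces are finite and rewards lie in $[0,1]$. Each transition distribution may differ from the nominal one, $P^o_x$, by at most $\rho$ in total variation. There is a fail state $s_f$, which has zero reward and is absorbing under every model.

Let $\mathcal X$ be the set of pairs with $s\ne s_f$. Functions on $\mathcal X$ are extended by zero to $s_f$, and $V_Q(s)=\max_aQ(s,a)$. For $Q:\mathcal X\to[0,H]$ and $g:\mathcal X\to[0,2H/\rho]$, define

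$$
(T_gQ)(x)=r(x)+\gamma\Big(\mathbb E_{s'\sim P^o_x}\min\{g(x),V_Q(s')\}-\rho g(x)\Big). \tag{1}
$$

By Panaganti et al. (2022, Section 4.1), the robust Bellman operator is the pointwise maximum $TQ=\max_gT_gQ$ over all such $g$. Its fixed point is $Q^*$. We will often use

$$
\max_{\eta\in\mathbb R}\big(\min\{\eta,y\}-\rho\eta\big)=(1-\rho)y,\qquad\text{attained at }\eta=y. \tag{2}
$$

In particular, $T_gQ\le1+\beta H\le H$.

**Robust Fitted Q-Iteration:** Let $\mu$ be the data distribution, assumed positive on $\mathcal X$. The dual loss is

$$
L(g;Q)=\mathbb E_{x\sim\mu,\,s'\sim P^o_x}\big[\rho g(x)-\min\{g(x),V_Q(s')\}\big].
$$

Let $\Pi y=\arg\min_{f\in\mathcal F}\|f-y\|_{2,\mu}$. RFQI starts from $Q_0=0$ and iterates $Q_{k+1}=\widehat TQ_k$, where

$$
g_Q\in\arg\min_{g\in\mathcal G}L(g;Q),\qquad \widehat TQ=\Pi T_{g_Q}Q. \tag{3}
$$

This describes the algorithm with unlimited data. It also describes the algorithm on a finite dataset that visits every pair, if $\mu$ and $P^o$ are the empirical frequencies.

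## 3 Offline Robust RL with a Restricted Dual Class

We consider the following classes. Functions take values in $[0,H]$ for $\mathcal F$ and in $[0,2H/\rho]$ for $\mathcal G$.

**Definition 1 (Function classes).** A *pairwise class* consists of all functions in the given range with $f(x)-f(x')\le c(x,x')$ for all $x,x'$, where $c(x,x')\in[0,\infty]$. A *cell class* is given by a partition of $\mathcal X$ and a feature $\psi:\mathcal X\to(0,1]$. It consists of all functions in the range that are a multiple of $\psi$ on each cell. An *aggregation class* is a cell class with $\psi\equiv1$.

Lipschitz functions and monotone functions form pairwise classes. Cell classes are linear classes whose features have disjoint supports. Aggregation classes, including the tabular class, are of both kinds. Ties in (3) are broken by taking the pointwise smallest minimizer, which exists for all these classes.

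**Definition 2 (On-policy instance).** An instance is *on-policy* if it has one action and $\mu\ge\gamma\mu P^o$.

In that case $\mu$ is the discounted occupancy from the initial distribution $(\mu-\gamma\mu P^o)/(1-\gamma)$, so the concentrability coefficient equals 1. Jensen's inequality gives

$$
\|\gamma P^of\|_{2,\mu}\le\sqrt\gamma\,\|f\|_{2,\mu}. \tag{4}
$$

Ordinary FQI is therefore a contraction on every on-policy instance with a closed convex value class.

**Definition 3 (Approximate solution).** For cell classes, a pair $(Q,g)\in\mathcal F\times\mathcal G$ is an *$\varepsilon$-solution* if both of the following hold:

- $\|Q-\Pi T_gQ\|_\infty\le\varepsilon$.
- For every dual cell $B$, the loss $L(g;Q)$ conditioned on $x\in B$ is within $\varepsilon$ of its minimum over $\mathcal G$.

This definition allows errors in both steps and does not depend on tie-breaking. In complexity statements, the instance is given explicitly in rational numbers.

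## 4 Robust Fitted Q-Iteration: Threshold and Main Results

### 4.1 Convergence below the Threshold

A dual cell is *straddling* if it meets more than one value cell.

**Theorem 1.** *Let $\mathcal F$ and $\mathcal G$ be pairwise classes, with any number of actions and any $\mu$.*

(a) *$\|\widehat TQ-\widehat TQ'\|_\infty\le\gamma(1+\rho)\|Q-Q'\|_\infty$. Hence RFQI converges geometrically to a unique fixed point if $\gamma(1+\rho)<1$.*

(b) *Let $\gamma(1+\rho)\le1$, $\varepsilon\in(0,1)$ and $\alpha=\varepsilon/(2H)$. The iteration $Q_{k+1}=(1-\alpha)\widehat TQ_k$ satisfies $\|Q_k-\widehat TQ_k\|_\infty\le\varepsilon$ for all $k\ge\alpha^{-1}\log\alpha^{-1}$.*

(c) *If both classes are aggregation classes and at most one dual cell is straddling, RFQI converges at rate $\gamma$ for all $\gamma$ and $\rho$.*

(d) *If $Q^*\in\mathcal F$ and $T_{g^*}Q^*=Q^*$ for some $g^*\in\mathcal G$, then RFQI satisfies $0\le Q^*-Q_k\le\gamma^kH$ for all $\gamma$ and $\rho$.*

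**Remark 1.** Part (d) needs neither Bellman completeness nor a good dual for any function other than $Q^*$. It fails for unconstrained linear classes, even on-policy. Take two absorbing states with zero reward and $\mu\propto(t^{-2},1)$, where $t\ge1/\rho$. Let $\mathcal F=\mathbb R\cdot(t,1)$ and $\mathcal G=\mathbb R\cdot(\rho t^2,1)$, so that $Q^*=g^*=0$ are realizable.

For $Q=\theta(t,1)$ with $\theta<0$, the dual loss decreases in the coefficient up to $\theta$ and increases afterwards. Thus $g_Q=\theta(\rho t^2,1)\le Q$, and the target is $\beta g_Q$. The update multiplies $\theta$ by $\beta(1+\rho t)/2$, which exceeds 1 for large $t$.

### 4.2 Hardness and Oscillation above the Threshold

Our main result shows that the condition in Theorem 1(b) cannot be relaxed by changing the algorithm, unless all of PPAD is tractable.

**Theorem 2.** *Fix rational $\gamma,\rho\in(0,1)$. There is a constant $\varepsilon_0=\varepsilon_0(\gamma,\rho)>0$ with the following properties.*

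(a) *Consider aggregation classes. If $\gamma(1+\rho)\le1$, an $\varepsilon$-solution can be found in time polynomial in the input size and $1/\varepsilon$. If $\gamma(1+\rho)>1$, finding an $\varepsilon_0$-solution is PPAD-complete. This holds even for on-policy instances with tabular $\mathcal F$ and at most three states per dual cell.*

(b) *Consider cell classes $\mathcal F$ and $\mathcal G$ with the same partition and the same feature. Whatever the value of $\gamma(1+\rho)$, finding an $\varepsilon_0$-solution is PPAD-complete. This holds even for on-policy instances with at most two states per cell.*

**Remark 2.** The hard instances have $\mu(x)=\Omega(1/|\mathcal X|)$ for all $x$. Hardness therefore persists if we only require $\|Q-\Pi T_gQ\|_{1,\mu}$ and the overall excess dual loss to be at most $c/|\mathcal X|$, for a small constant $c$. Samples can be simulated from the instance. So, unless PPAD has randomized polynomial-time algorithms, no choice of step sizes, time scales or target networks reaches these residuals in polynomial time.

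**Remark 3.** The hard instances in (a) have perfect coverage, exact Bellman completeness and a fail state. Among the assumptions of Panaganti et al. (2022), only dual realizability holds inexactly. Their bound concerns suboptimality and is consistent with Theorem 2. For their discount factor $\gamma=0.99$, the threshold is $\rho=1/99$, and their experiments use radii from $0.2$ to $0.6$.

The next result needs no complexity assumption.

**Theorem 3.** *Consider on-policy instances with tabular $\mathcal F$ and an aggregation class $\mathcal G$.*

(a) *If $\gamma(1+\rho)\ge1$, there is an instance with two straddling cells on which RFQI, started at zero, does not converge.*

(b) *If $\gamma(1+\rho)>1$, there is an instance whose only fixed point is linearly unstable under $Q\mapsto Q+\alpha(\widehat TQ-Q)$ for every $\alpha\in(0,1]$.*

Thus both the threshold in Theorem 1(a) and the number of cells in Theorem 1(c) are exact.

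### 4.3 Restoring Contraction by Fitting the Dual Locally

The instability arises because the two steps of RFQI weight the data differently. Let $\mathcal F$ be a cell class with feature $\psi$, and let $\mathcal G$ be any nonempty compact dual class. The following algorithm uses the regression weights in the dual step as well.

**Algorithm 1 (Local RFQI).** Start from $Q_0=0$ and repeat:

1. For each value cell $A$, choose $g_A\in\mathcal G$ minimizing
$$\mathbb E\big[\mathbf 1_A(x)\,\psi(x)\big(\rho g(x)-\min\{g(x),V_{Q_k}(s')\}\big)\big].$$
2. Let $g$ agree with $g_A$ on each $A$, and set $Q_{k+1}=\overline TQ_k:=\Pi T_gQ_k$.

**Theorem 4.** *For all $\gamma$ and $\rho$, the map $\overline T$ is a $\gamma$-contraction in $\|\cdot\|_\infty$ if $\mathcal F$ is an aggregation class. It is a $\sqrt\gamma$-contraction in $\|\cdot\|_{2,\mu}$ if the instance is on-policy. Moreover, for every $k$,*

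$$\widehat T^k0\le\overline T^k0\le(\Pi T)^k0 .$$

Local RFQI therefore converges on all the hard instances above, in general to a different point from a solution of (3). At every iteration and every pair, it is at least as close as RFQI to the iteration with exact duals. It solves one dual problem per value cell, and each sample is used in only one of them.

### 4.4 Proof Sketch

We outline the hardness in Theorem 2(a). Complete proofs are in the appendices.

*Step 1:* An absorbing state whose value lies below its dual variable $g$ satisfies $Q=r+\gamma Q-\gamma\rho g$. Its value responds to $g$ with slope $-\kappa$, where $\kappa=\gamma\rho/(1-\gamma)$. We have $\kappa>1$ exactly when $\gamma(1+\rho)>1$.

*Step 2:* The dual variable of a cell is a quantile of the values of its successors. By balancing the masses, we make this quantile equal the larger of two values from other cells, capped at a constant.

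*Step 3:* Each cell is now a NOR gate with gain $\kappa$. Chains of such gates restore weak signals, which lets us encode a PPAD-complete circuit problem.

## 5 Conclusion

A restricted dual class can destabilize RFQI in both of the classical settings where ordinary FQI is stable. For state aggregation, convergence and tractability both change at $\gamma(1+\rho)=1$.

The hardness concerns the equations that RFQI tries to solve. The true robust value is easy to compute on our instances. The results are worst-case and make no claim about the behavior of neural implementations. Theorem 4 relies on nonnegative regression weights, and we leave open whether general signed features admit an efficient and stable substitute.

# Appendix

## A Useful Technical Results

We first state two published results. A *Pure-Circuit* instance consists of nodes and gates, with each node the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to the following rules.

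- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Lemma 1** (Deligkas et al., 2022). *Solving Pure-Circuit is PPAD-complete.*

**Lemma 2** (Papadimitriou, 1994; Etessami and Yannakakis, 2010). *Suppose each input describes a map $F$ from a rational box to itself. Suppose $F$ is computable in polynomial time at rational points and has Lipschitz constant at most exponential in a polynomial of the input size. Then finding $\theta$ with $\|F(\theta)-\theta\|_\infty\le\varepsilon$ is in PPAD.*

The next lemma uses the lattice comparison argument of Topkis (1978).

**Lemma 3.** *Let $\mathcal H$ be a pairwise class, let $\lambda:\mathbb R\to\mathbb R$ be convex, and let $(x,Y,Y')$ have finite support. Then $\mathbb E\lambda(h(x)-Y)$ has a smallest minimizer $h_Y$ in $\mathcal H$. If $Y-Y'\in[d_-,d_+]$ almost surely, where $d_-\le0\le d_+$, then $h_Y-h_{Y'}\in[d_-,d_+]$ everywhere.*

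*Proof.* Let $h$ and $h'$ be any minimizers for $Y$ and $Y'$, and put $t=(h-h'-d_+)_+$. The functions $h-t=\min\{h,h'+d_+\}$ and $h'+t=\max\{h',h-d_+\}$ both lie in $\mathcal H$. Where $t>0$, we have $h-t-Y\ge h'-Y'$. Convexity therefore gives

$$
\lambda(h-Y)-\lambda(h-t-Y)\ \ge\ \lambda(h'+t-Y')-\lambda(h'-Y').
$$

The right side has nonnegative expectation, so $h-t$ is also a minimizer for $Y$.

Taking $Y'=Y$ and $d_+=0$ shows that the compact set of minimizers is closed under pointwise minima. It therefore has a smallest element. Taking $h=h_Y$ and $h'=h_{Y'}$ then forces $t=0$. The lower bound follows by symmetry. ∎

Lemma 3 applies to the value step with $\lambda(z)=z^2$. It applies to the dual step with $\lambda(z)=\max\{\rho z,(\rho-1)z\}$, because $\rho\eta-\min\{\eta,y\}=\lambda(\eta-y)-(1-\rho)y$.

**Lemma 4.** *Let $m\ge2$ and $m'\ge0$. Put $\eta^*=\min\{Y_0,\max(Y_1,Y_2)\}$ and*

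$$
D(\eta)=m\min\{\eta,Y_0\}+\min\{\eta,Y_1\}+\min\{\eta,Y_2\}+m'\min\{\eta,Y_3\}-(m+\tfrac12)\eta .
$$

*If $D(\eta)$ is within $\delta$ of the maximum of $D$ over an interval containing $\eta^*$ and $Y_3$, then*

$$\eta^*-2\delta\le\eta\le\max\{\eta^*,Y_3\}+2\delta .$$

*Proof.* To the left of $\eta^*$, the slope of $D$ is at least $m+1-(m+\frac12)=\frac12$. To the right of $\max\{\eta^*,Y_3\}$, either $\eta>Y_0$ or $\eta>\max(Y_1,Y_2)$. The slope there is at most $\max\{2,m\}-(m+\frac12)=-\frac12$. ∎

## B Proof of Theorem 1

Suppose $Q-Q'\in[d_-,d_+]$ with $d_-\le0\le d_+$. Then $V_Q-V_{Q'}$ lies in the same interval at every state, including $s_f$. By Lemma 3, so does $\delta=g_Q-g_{Q'}$. Equation (1) gives

$$
(T_{g_Q}Q-T_{g_{Q'}}Q')(x)\in\gamma\,[\,d_--\rho\delta(x),\ d_+-\rho\delta(x)\,]. \tag{5}
$$

**(a)** Take $d_+=-d_-=\|Q-Q'\|_\infty$ in (5) and apply Lemma 3 to $\Pi$.

**(b)** The map $(1-\alpha)\widehat T$ sends $\mathcal F$ to itself and is a $(1-\alpha)$-contraction. Hence

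$$\|Q_k-\widehat TQ_k\|_\infty\le\|Q_k-Q_{k+1}\|_\infty+\alpha H\le\big((1-\alpha)^k+\alpha\big)H\le\varepsilon .$$

**(c)** Let $\delta_0$ be the value of $\delta$ on the straddling cell, or zero if there is none. Put $I=\gamma[d_--\rho\delta_0,\,d_+-\rho\delta_0]$. Since $\delta_0\in[d_-,d_+]$, the interval $I$ contains $\beta[d_-,d_+]$, and in particular it contains zero. On the straddling cell, the difference of the targets lies in $I$ by (5).

On any other dual cell $B$, the $\mu$-average of $T_{g_Q}Q$ equals

$$\mathbb E[r\mid B]+\gamma\max_{\eta\in\mathbb R}\mathbb E\big[\min\{\eta,V_Q(s')\}-\rho\eta\mid B\big],$$

because this maximum is attained in $[0,H]$. The expression is monotone in $V_Q$, and it increases by $\beta c$ when a constant $c$ is added to $V_Q$. So the average difference of the targets over $B$ lies in $\beta[d_-,d_+]\subseteq I$.

Every value cell is a union of non-straddling dual cells and points of the straddling cell. Averaging and clipping therefore leave $\widehat TQ-\widehat TQ'$ in $I$, which has length $\gamma(d_+-d_-)$. Thus $\widehat T$ is a $\gamma$-contraction in the norm $\|f_+\|_\infty+\|(-f)_+\|_\infty$.

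**(d)** Minimizing $L(g;Q^*)$ is the same as maximizing $\mathbb E_\mu T_gQ^*$. We have $T_gQ^*\le Q^*$ for every $g$, with equality for $g^*$. Since $\mu>0$, it follows that $T_{g_{Q^*}}Q^*=Q^*$.

Now let $Q-Q^*\in[-e,0]$. Then $\delta\le0$, so (5) gives $T_{g_Q}Q-Q^*\ge-\gamma e$. Also $T_{g_Q}Q\le TQ\le Q^*$. Since $\Pi Q^*=Q^*$, Lemma 3 gives $\widehat TQ-Q^*\in[-\gamma e,0]$. Induction from $e=H$ completes the proof. ∎

## C Proof of Theorem 2

### C.1 Upper Bounds

On each dual cell, the coefficient of $g_Q$ is a clipped weighted quantile of the ratios $V_Q(s')/\psi(x)$. The weights $\mu(x)P^o_x(s')\psi(x)$ do not depend on $Q$, so this quantile is 1-Lipschitz in the ratios. Each coefficient of $\Pi y$ is a clipped linear function of $y$.

In coefficient coordinates, $\widehat T$ therefore satisfies the hypotheses of Lemma 2. An approximate fixed point $Q$ gives the approximate solution $(Q,g_Q)$. This proves membership in PPAD.

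The polynomial-time claim in (a) follows from Theorem 1(b). Each iteration consists of sorting and averaging, and it multiplies the common denominator by a fixed integer of polynomial length.

### C.2 Networks of Inverters

A *network of gain $\kappa>1$* has nodes $i=1,\dots,n$. Each node has a bias $b_i\in\{0,\pm\frac12\}$ and two inputs $j(i),k(i)$, which may coincide. Each node appears at most four times in the list of all inputs. A *solution* is a vector $y\in\mathbb R^n$ such that, for all $i$,

$$
\Big|y_i-b_i+\kappa\min\{1,\max(y_{j(i)},y_{k(i)})\}\Big|\le\tau:=\min\{\tfrac14,\tfrac{\kappa-1}8\}. \tag{6}
$$

These networks are a finite-gain variant of the threshold games of Papadimitriou and Peng (2021).

**Lemma 5.** *For every fixed rational $\kappa>1$, solving networks of gain $\kappa$ is PPAD-hard.*

*Proof.* We reduce from Pure-Circuit. Read $y\ge1$ as 1, $y\le-1$ as 0, and any other value as $\bot$.

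Call a node with zero bias and equal inputs an *inverter*. If its input has magnitude at least $t\in[\frac14,1]$, its output has the opposite sign and magnitude at least $\kappa t-\tau\ge\frac{1+\kappa}2t$. Fix an odd $\ell$ with $(\frac{1+\kappa}2)^\ell\ge4$. A chain of $\ell$ inverters turns any input of magnitude at least $\frac14$ into an output of the opposite sign and magnitude at least 1.

A NOR gate is a single node with zero bias. It is correct because $\kappa-\tau\ge1$.

For a PURIFY gate, feed the input to two nodes with biases $\frac12$ and $-\frac12$, and follow each by $\ell$ inverters. The values of the two biased nodes differ by at least $1-2\tau\ge\frac12$. One of them thus has magnitude at least $\frac14$, and its chain ends in 0 or 1. If the input has magnitude at least 1, both biased nodes have the opposite sign and magnitude at least $\kappa-\frac12-\tau\ge\frac14$. Both chains then reproduce the input.

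To bound the multiplicities, attach to each circuit node a binary tree of inverters of even depth, with a separate leaf for each use of the node. The leaves reproduce the root whenever it is 0 or 1. This preserves every gate rule. ∎

In the next two subsections, $(Q,g)$ is an $\varepsilon$-solution. Constants in $O(\cdot)$ depend only on $\gamma$ and $\rho$, and $\varepsilon$ is sufficiently small in terms of these two numbers. We specify $\mu$ by unnormalized masses.

### C.3 Hardness for Aggregation

Set

$$\kappa=\frac{\gamma\rho}{1-\gamma}>1,\qquad \Delta=\frac1{4(1+\kappa)},\qquad \omega=\frac{1-\gamma}{16(1+\kappa)^2},\qquad r_0=\frac{1-\gamma}4+\frac{\gamma\rho}2 .$$

Then $(1+\kappa)\omega\le\Delta/4$ and $r_0/(1-\beta)=\frac12-\Delta$. Choose an integer $Z$ large enough that

$$m=\rho Z-\tfrac12\ge2,\qquad M=Z-m-6\ge4H .$$

Given a network of gain $\kappa$, build the following chain. The fail state has mass zero and is not reached under $P^o$.

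| State | Mass | Reward | Successors |
|---|---|---|---|
| $u_i$ | $m+2$ | $0$ | $z,\ w_{j(i)},\ w_{k(i)}$ in proportions $m:1:1$ |
| $w_i$ | $4$ | $r_0+\frac14+\omega b_i$ | $v_i$ |
| $v_i$ | $M$ | $r_0$ | $v_i$ |
| $z$ | $nmH$ | $(1-\beta)(\frac12+\omega)$ | $z$ |

All rewards lie in $[0,1]$. The mass flowing into $w_i$ is at most 4. Also $\gamma(M+4)\le M$ and $\gamma(nmH+nm)\le nmH$. The instance is therefore on-policy.

The class $\mathcal F$ is tabular, so $\Pi T_gQ=(T_gQ)_+$. The dual cells are $\{z\}$ and the triples $\{u_i,v_i,w_i\}$. Write $g_i$ for the value of $g$ on the $i$-th triple.

**Preliminary bounds.** Apply (2) at the absorbing states $z$ and $v_i$. Since $\{z\}$ is a dual cell of its own,

$$
Q(z)=\tfrac12+\omega+O(\varepsilon),\qquad Q(v_i)\le\tfrac12-\Delta+O(\varepsilon). \tag{7}
$$

Each triple has mass $Z$, and $\rho Z=m+\frac12$. Its conditional dual loss is therefore $-D(g_i)/Z$, with $D$ as in Lemma 4, $m'=M+4$ and

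$$(Y_0,Y_1,Y_2,Y_3)=\big(Q(z),\,Q(w_{j(i)}),\,Q(w_{k(i)}),\,Q(v_i)\big).$$

Write $\eta_i^*=\min\{Q(z),\max(Q(w_{j(i)}),Q(w_{k(i)}))\}$. Lemma 4 and (7) give

$$
\eta^*_i-O(\varepsilon)\le g_i\le\max\{\eta_i^*,Q(v_i)\}+O(\varepsilon)\le\tfrac12+\omega+O(\varepsilon). \tag{8}
$$

It follows that

$$T_gQ(v_i)\ge r_0-\gamma\rho g_i\ge(1-\gamma)(\tfrac14-\kappa\omega)-O(\varepsilon)>0 .$$

The states $v_i$ and $w_i$ have the same successor and the same dual variable. Hence neither target is clipped, and

$$
Q(w_i)=Q(v_i)+\tfrac14+\omega b_i+O(\varepsilon). \tag{9}
$$

**The response of a cell.** Whenever $g_i\ge Q(v_i)$, we have $Q(v_i)=r_0+\gamma Q(v_i)-\gamma\rho g_i+O(\varepsilon)$. Together with (9), this gives

$$
Q(w_i)=\tfrac12+\omega b_i-\kappa(g_i-\tfrac12)+O(\varepsilon). \tag{10}
$$

We claim that $g_i\ge Q(v_i)$ holds for every $i$. First let $i$ minimize $Q(w_i)$, so that $\eta_i^*\ge\min\{Q(z),Q(w_i)\}$. By (7) and (9), this exceeds $Q(v_i)$ by at least a positive constant. By (8), $g_i\ge Q(v_i)$, so (10) holds for this $i$. Using (8) again,

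$$\min_lQ(w_l)\ge\tfrac12-(1+\kappa)\omega-O(\varepsilon)\ge\tfrac12-\tfrac\Delta4-O(\varepsilon).$$

By (7), every $i$ now satisfies $\eta_i^*\ge Q(v_i)+\frac34\Delta-O(\varepsilon)$. Therefore $g_i=\eta_i^*+O(\varepsilon)>Q(v_i)$, and (10) holds for every $i$.

**Decoding.** Put $y_i=(Q(w_i)-\frac12)/\omega$. Equations (7) and (10) give

$$y_i=b_i-\kappa\min\{1,\max(y_{j(i)},y_{k(i)})\}+O(\varepsilon). \tag{11}$$

For a small enough constant $\varepsilon$, this implies (6). Lemma 5 completes the proof of (a).

### C.4 Hardness for Shared Features

Now let $\gamma$ and $\rho$ be arbitrary. Within this subsection, set $\sigma=\gamma\rho(1-\rho)/8$ and $M=48$. Define $m$, $Z$ and $\kappa$ by

$$
(1-\rho)(m+2)=\frac{\rho M}\sigma+\frac32,\qquad Z=M+\sigma^2(m+2),\qquad \kappa=\frac MZ\,\gamma\rho\Big(\frac1\sigma-1\Big). \tag{12}
$$

Then $m\ge2$ and $M\le Z\le2M$. Since $\gamma\rho/\sigma\ge8$, we get $3\le\kappa\le1/\sigma-1$, and so $\tau=\frac14$. Put $c=\sigma/4$ and $\omega=\sigma^2/8$.

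Given a network of gain $\kappa$, build the following chain, and give $s_f$ mass $nMH$.

| State | Mass | Feature | Reward | Successors |
|---|---|---|---|---|
| $u_i$ | $m+2$ | $\sigma$ | $0$ | $z,\ v_{j(i)},\ v_{k(i)}$ in proportions $m:1:1$ |
| $v_i$ | $M$ | $1$ | $\frac ZM\big((1+\kappa)c+\omega b_i\big)$ | $s_f$ |
| $z$ | $nmH$ | $1$ | $(1-\beta)(c+\omega)$ | $z$ |

The rewards lie in $[0,1]$ because $\omega\le c$ and $(1+\kappa)c\le\frac14$. The same comparison of inflows with masses shows that the instance is on-policy. Both classes use the cells $\{z\}$ and $\{u_i,v_i\}$. As before, $Q(z)=c+\omega+O(\varepsilon)$.

**The dual step.** Write $\eta_i=g(u_i)\in[0,2\sigma H/\rho]$, so that $g(v_i)=\eta_i/\sigma$. By (12), $\rho(m+2+M/\sigma)=m+\frac12$. The loss of the cell is thus a fixed negative multiple of $D(\eta_i)$, with $m'=0$ and $Y_3=0$. Lemma 4 gives

$$
\eta_i=\min\{Q(z),\max(Q(v_{j(i)}),Q(v_{k(i)}))\}+O(\varepsilon)\le c+\omega+O(\varepsilon)\le\sigma/2. \tag{13}
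$$

**The value step.** Before clipping, the least-squares coefficient of the cell is

$$\theta_i=\big[M\,T_gQ(v_i)+\sigma(m+2)\,T_gQ(u_i)\big]/Z .$$

Here $T_gQ(v_i)=r(v_i)-\gamma\rho\eta_i/\sigma$. By (12) and (13),

$$\sigma(m+2)T_gQ(u_i)=\gamma\rho M\eta_i+\gamma\sigma\Big(\min\{\eta_i,Q(v_{j(i)})\}+\min\{\eta_i,Q(v_{k(i)})\}-\tfrac{\eta_i}2\Big)+O(\varepsilon).$$

The expression in parentheses has magnitude at most $3\eta_i/2\le3\sigma/4$. Hence

$$\theta_i=c+\omega b_i-\kappa(\eta_i-c)+e_i,\qquad |e_i|\le\frac{3\sigma^2}{4M}+O(\varepsilon)=\frac\omega8+O(\varepsilon).$$

This lies between $c-(1+\kappa)\omega-O(\varepsilon)>0$ and $(1+\kappa)c+\omega+O(\varepsilon)<1$. No clipping occurs, so $Q(v_i)=\theta_i+O(\varepsilon)$.

By (13), the numbers $y_i=(Q(v_i)-c)/\omega$ satisfy (6) with error at most $\frac18+O(\varepsilon)\le\frac14$. Lemma 5 completes the proof of (b). ∎

## D Proof of Theorem 3

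We use the constants of Appendix C.3, which are also well defined when $\kappa=1$.

**(a)** Take $z$ and two triples, with the masses and cells of Appendix C.3. Write $\bar\imath=3-i$, and let $j(i)=k(i)=i$. Send both $v_i$ and $w_i$ to $v_{\bar\imath}$ instead of $v_i$. The instance is still on-policy. With $c_1=\frac14$ and $c_2=\frac14+\omega$, use the rewards

$$r(z)=\tfrac12,\qquad r(w_i)=\tfrac12+\gamma c_{\bar\imath}-(1-\gamma)\omega,\qquad r(v_i)=r(w_i)-c_i,\qquad r(u_i)=0 .$$

For an iterate $Q$, put $q_i=Q(w_i)-Q(z)$. We claim that every iterate from $Q_1=r$ onwards satisfies

$$
Q(z)\ge\tfrac12,\qquad Q(w_i)-Q(v_i)=c_i,\qquad -\omega\le q_i\le\tfrac14,\qquad |q_1-q_2|\le\kappa\omega. \tag{14}
$$

This holds for $Q_1$, because $\omega\le(1-\gamma)/4$ and $q_1-q_2=\gamma\omega$.

If (14) holds, then $Q(v_{\bar\imath})-Q(z)=q_{\bar\imath}-c_{\bar\imath}\le\min\{0,q_i\}$. Lemma 4 gives $g_i=Q(z)+\min\{0,q_i\}$. The next value at $z$ is $\frac12+\beta Q(z)$, and substituting into (1) gives

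$$
q_i^+=\gamma q_{\bar\imath}-\gamma\rho\min\{0,q_i\}-(1-\gamma)\omega. \tag{15}
$$

Since $\gamma\rho=(1-\gamma)\kappa$ and $\kappa\omega\le\frac14$, this preserves the bounds on $q_i$ and $|q_1-q_2|$. The targets at $v_i$ and $w_i$ differ by $c_i$ and are at least $\frac14-2\omega>0$, so they are not clipped. This proves (14).

Let $d=q_1-q_2$. By (15),

$$d^+=-\gamma d-\gamma\rho\big(\min\{0,q_1\}-\min\{0,q_2\}\big).$$

The expression in parentheses is zero or has the sign of $d$. So $d$ never vanishes and changes sign at every iteration.

Suppose the iterates converge. Then $d\to0$, and the common limit $q$ of $q_1$ and $q_2$ satisfies

$$(1-\gamma)q+\gamma\rho\min\{0,q\}=-(1-\gamma)\omega .$$

This forces $q<0$. Eventually both $q_i$ are negative, and then $|d^+|=\gamma(1+\rho)|d|\ge|d|>0$. This contradicts $d\to0$.

**(b)** Apply the construction of Appendix C.3 to a ring of $n$ inverters, with $n$ odd and $j(i)=k(i)=i-1$ modulo $n$. A fixed point of $\widehat T$ exists by Brouwer's theorem. By (11) with $\varepsilon=0$, any fixed point satisfies $y_i=-\kappa\min\{1,y_{i-1}\}$. An odd composition of this map is nonincreasing, so $y=0$ is the only solution.

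The fixed point is therefore unique, with $Q(v_i)=\frac14$, $Q(w_i)=\frac12$ and $Q(z)=\frac12+\omega$. Near it, $g_i=Q(w_{i-1})$ and $\widehat T$ is affine. A perturbation $f$ is mapped to $\gamma f(v_i)-\gamma\rho f(w_{i-1})$ at both $v_i$ and $w_i$.

The Jacobian thus has the eigenvalues $\gamma(1-\rho\zeta)$ for all $n$-th roots of unity $\zeta$. One of them, $\lambda$, has real part $\gamma(1+\rho\cos(\pi/n))$, which exceeds 1 for large $n$. Then $|1+\alpha(\lambda-1)|>1$ for every $\alpha>0$. ∎

## E Proof of Theorem 4

On a value cell $A$, the projection onto the span of the feature is

$$(\Pi_0y)(x)=\psi(x)\,\frac{\mathbb E_\mu[\mathbf 1_A\psi y]}{\mathbb E_\mu[\mathbf 1_A\psi^2]},$$

and $\Pi$ is obtained by clipping the coefficient. Hence $\Pi$ is monotone and $|\Pi y-\Pi y'|\le\Pi_0|y-y'|$.

Step 1 of Algorithm 1 maximizes the numerator for $y=T_gQ$, separately on each cell. Therefore

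$$(\overline TQ)(x)=\max_{g\in\mathcal G}(\Pi T_gQ)(x)\qquad\text{for every }x\in\mathcal X. \tag{16}$$

For each fixed $g$, equation (1) gives $|T_gQ-T_gQ'|\le\gamma P^o|V_Q-V_{Q'}|$. This bound does not depend on $g$, so (16) yields

$$|\overline TQ-\overline TQ'|\le\gamma\,\Pi_0P^o|V_Q-V_{Q'}| .$$

For an aggregation class, $\Pi_0$ is nonexpansive in $\|\cdot\|_\infty$, which proves the first claim. For any cell class, it is nonexpansive in $\|\cdot\|_{2,\mu}$, and (4) proves the second.

Finally, (16) gives $\widehat TQ\le\overline TQ\le\Pi TQ$ for every $Q$. Both $\overline T$ and $\Pi T$ are monotone, so induction gives $\widehat T^k0\le\overline T^k0\le(\Pi T)^k0$. ∎
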